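# A Short Proof of Asymptotic Proportional Fairness in Multichannel ALOHA Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Cohen and Leshem that their parallel and sequential algorithms asymptotically maximize the sum log rate of a multichannel ALOHA network, and so attain its Nash bargaining solution. The number of channels $K$ is fixed, monitoring is exact, and the best channels of the $N$ users are independent and uniformly distributed. First, we observe that under a common transmission probability, best responses from the greedy assignment never bring the sum log rate below its initial value. This removes the need to analyze the equilibrium. Then, we bound the optimum by a one-variable inequality. The parallel algorithm loses less than $3K$ in expectation for $N\ge 2K$, and $O(\log N)$ almost surely. The sequential algorithm loses $o(N)$ almost surely, given a small initial probability, positive switching thresholds, and a step and tolerance that vanish at suitable rates. Examples show that identically distributed channels alone do not suffice, and that the loss need not vanish unless it is measured per user.

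***Index Terms*** — Multichannel ALOHA, potential games, best-response dynamics, proportional fairness, Nash bargaining solution.

## I. Introduction

In a multichannel ALOHA network, a user chooses a channel and a transmission probability, and its packet is lost whenever another user transmits on that channel in the same slot. Cohen and Leshem [1] gave two algorithms that make these choices from local measurements. Their central performance result [1, Theorems 6 and 7] is that both become optimal for the sum log rate as the network grows, and hence achieve the Nash Bargaining Solution (NBS) [2]. This paper gives a simpler proof of that result.

Potential functions [3] are the usual tool for such dynamics. A potential for weighted congestion games with player-specific constants appears in [4]. ALOHA versions were given by Chen and Huang [5, Lemma 1] and in [1, Theorem 1], and were extended to users with several channels in [6]. The potential in Section III is the same one, and we claim no novelty for it. Comparing an equilibrium with the starting point through the potential is the method of Anshelevich et al. [7]. The affine relation between potential and social cost in linear congestion games is also standard [8]. Here, we apply these ideas at the greedy starting point, where the comparison loses nothing.

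Proportionally fair transmission probabilities for ALOHA were studied in [9], and [6] reaches the multichannel optimum for finite $N$ by exchanging messages. For the algorithms of [1], we know of no proof other than the original. That proof obtains an upper bound from a multivariate concave maximization and a second-derivative check, with separate treatment of lightly used channels. It then argues that nobody switches channels in the parallel algorithm, because the loads have a common limit. This step needs a margin between each user's two best channels that is uniform over the users, and the assumptions do not provide one.

Our proof has three parts. First, one identity shows that, relative to the greedy start, switching cannot hurt the parallel algorithm. We therefore never ask who switches or where the dynamics end. Next, the upper bound is reduced to the maximum of $x(1-x)^{j-1}$ and the convexity of $j\log j$. Finally, for the sequential algorithm we keep the no-switching idea of [1] and justify it by one interval estimate. All three parts hold for finite $N$. Randomness enters only through a binomial tail bound and a binomial variance.

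The statement in [1] has to be made precise in three respects.

- The original proof uses that each user's best channel is uniformly distributed. We assume this explicitly, since the theorem is false under identical marginal distributions alone.
- Asymptotic optimality means that the loss per user vanishes. The total loss need not vanish.
- The stopping tolerance of the sequential algorithm is left unspecified in [1]. We let it tend to zero slowly, and treat other choices in Remark 2.

Section II fixes the model, and Section III treats best responses. Section IV bounds the optimum and identifies the bargaining problem. Section V proves the main theorem and gives the examples behind the first two points above.

## II. Network Model

There are $K$ channels and $N>K$ users. User $n$ selects one channel $k_n$ and transmits on it with probability $x_n\in[0,1]$. A *profile* lists these choices for all users. Let $u_n(k)>0$ be the collision-free utility of user $n$ on channel $k$, and put

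$$
v_n(k)=\prod_{i\ne n:\;k_i=k}(1-x_i),\qquad b(k)=\prod_{i:\;k_i=k}(1-x_i).
$$

As in the analysis of [1], users measure these quantities exactly. The rates and the sum log rate are

$$
R_n=x_n\,u_n(k_n)\,v_n(k_n),\qquad S=\sum_{n=1}^N\log R_n .
$$

Let $S^*$ be the maximum of $S$ over all profiles.

Let $u_n^*=\max_k u_n(k)$, and let $k_n^*$ be a channel attaining it, with ties broken independently and uniformly. The *greedy assignment* is $k_n=k_n^*$ for all $n$. It places $N_k$ users on channel $k$. Zero utilities may also be allowed if every $u_n^*>0$, because neither algorithm ever moves a user to such a channel.

The asymptotic results use two assumptions.

- **A(1)** The vectors $(u_n(1),\dots,u_n(K))$ are independent across users.
- **A(2′)** Each $k_n^*$ is uniformly distributed on $\{1,\dots,K\}$.

Assumption A(2′) holds when each user's utilities are exchangeable, and in particular when they are i.i.d. It is the only use that the proof of [1, Theorem 6] makes of its assumption A(2). Users need not have the same distribution, and no moment condition is imposed.

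## III. Best-Response Dynamics

In this section user $n$ transmits with a prescribed probability $x_n=P_n\in(0,1)$ and chooses only its channel.

**Definition 1 ([3]).** A function of the profile is an *ordinal potential* if, whenever one user changes its channel, the function increases exactly when that user's rate increases.

Put $w_n=-\log(1-P_n)>0$, so that

$$
\log\frac{R_n}{P_n}=\log u_n(k_n)-\sum_{i\ne n:\;k_i=k_n}w_i. \tag{1}
$$

Define

$$
A=\sum_n w_n\log u_n(k_n),\qquad C=\sum_{i<n:\;k_i=k_n}w_iw_n .
$$

**Theorem 1 ([1], [4], [5]).** *The function $A-C$ is an ordinal potential. Hence every sequence of strictly improving channel changes is finite.*

*Proof.* By (1), the terms of $A-C$ that involve user $n$ add up to $w_n\log(R_n/P_n)$. The other terms do not depend on $k_n$. There are finitely many channel assignments, and a strictly increasing potential cannot revisit one. ∎

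The bounded potential displayed in [1, Theorem 1] is $A-C-\sum_n w_n^2$. Under a constraint $x_n\le P_n$, a best response always takes $x_n=P_n$. So best responses taken in turn reach a Nash equilibrium in finite time from any starting point.

The next lemma is the key step.

**Lemma 1.** *Suppose all $P_n$ are equal. Along any sequence of improving channel changes that starts at the greedy assignment, $S$ is never below its initial value.*

*Proof.* Multiply (1) by $w_n$ and sum over $n$. Each pair sharing a channel is counted twice, so

$$
\sum_n w_n\log\frac{R_n}{P_n}=A-2C=2(A-C)-A. \tag{2}
$$

The term $A-C$ never decreases, by Theorem 1. The term $A$ starts at its maximum. Thus (2) never falls below its initial value. When the $P_n$ are equal, its left side is a positive multiple of $S$ plus a constant. ∎

## IV. The Cooperative Benchmark

From now on the transmission probabilities are not prescribed.

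### A. An Upper Bound on the Sum Log Rate

Both algorithms will be compared with

$$
B=\sum_{n=1}^N\log\frac{K u_n^*}{eN}.
$$

**Lemma 2.** *For every utility matrix, $S^*\le B+K$.*

*Proof.* Consider a channel with $j\ge1$ users. The product of their rates is at most $\prod u_n^*\,x_n(1-x_n)^{j-1}$, taken over these users. The function $x(1-x)^{j-1}$ is largest on $[0,1]$ at $x=1/j$, so

$$
x(1-x)^{j-1}\le \frac1j\Big(1-\frac1j\Big)^{j-1}\le\frac1j\,e^{-(j-1)/j}.
$$

These users therefore contribute at most $\sum\log u_n^*-j\log j-j+1$ to $S$. With $0\log0=0$, the bound also holds for an empty channel. Sum it over the channels, whose occupancies $j_k$ add up to $N$. Convexity gives $\sum_k j_k\log j_k\ge N\log(N/K)$, and the claim follows. ∎

### B. Bargaining

As in [1], the NBS maximizes $\prod_n(R_n-d_n)$ over profiles with $R_n\ge d_n$ for all $n$. Here $d_n$ is the rate that results from non-cooperative play, modeled in [1] as follows.

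Users choose one at a time and transmit with probability one. A user takes a free channel if there is one. Otherwise it takes the channel with the least total interference. Each interferer contributes an amount in a fixed interval $[h_{\min},h_{\max}]$, where $h_{\min}>0$. Put $H=h_{\max}/h_{\min}$.

The following is the counting argument in the proof of [1, Theorem 7].

**Lemma 3.** *If $N>K(H+1)$, non-cooperative play reaches a state with at least two users on every channel, and every rest point is such a state. Thus $d_n=0$ for all $n$.*

*Proof.* Once all users have chosen, some channel holds more than $H+1$ of them. The last of these to choose it met interference greater than $Hh_{\min}=h_{\max}$ there. That user would have preferred any channel with at most one other user. So at that moment every channel held at least two users. At a rest point, the same reasoning applies to any user of the most crowded channel. In such a state every transmission collides. ∎

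For these $N$ the Nash product is $e^S$, and the NBS is a maximizer of $S$.

## V. Distributed Algorithms for Adaptive Rate Maximization

Both algorithms start at the greedy assignment with a common probability $p_0$.

### A. Parallel Updating

The users read off $N=\sum_k\log b(k)/\log(1-p_0)$ and set $x_n=K/N$. They then play best responses, one at a time. By Theorem 1, the algorithm stops.

**Proposition 1.** *Let $D=\sum_k(N_k-N/K)^2$. For every utility matrix and every order of updates, the output of the parallel algorithm satisfies*

$$
S^*-S\le K+\frac{KD}{N-K}. \tag{3}
$$

*Proof.* Let $w=-\log(1-K/N)$, so that $w\le K/(N-K)$. By Lemma 1 it suffices to evaluate $S$ at the greedy assignment. Using (1) and $\sum_kN_k(N_k-1)=N(N-K)/K+D$, we get

$$
S\ge\sum_n\log\frac{Ku_n^*}{N}-w\sum_kN_k(N_k-1)\ge B-\frac{KD}{N-K}.
$$

Now apply Lemma 2. ∎

### B. Sequential Updating

This algorithm has a step $\epsilon>0$, a tolerance $\delta$, and switching thresholds $\delta_R(n)$. The thresholds may change over time, but we assume they are at least some $\delta_R>0$. In each round the users act in turn, as follows.

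1. User $n$ computes $\tilde R_n(k)=u_n(k)\max\{v_n(k)-e^{-1},0\}$ for each $k$. It moves to a maximizing channel only if the maximum exceeds $(1+\delta_R(n))\tilde R_n(k_n)$.
2. It raises $x_n$ by $\epsilon$ if $(1-x_n)v_n(k_n)>e^{-1}$, and lowers $x_n$ by $\epsilon$ otherwise.

The algorithm stops when a round ends with $|b(k)-e^{-1}|\le\delta$ for all $k$.

Put

$$
m=\min_kN_k,\qquad M=\max_kN_k,\qquad \theta=M\epsilon+\frac{M-m+1}{M}.
$$

**Proposition 2.** *Suppose that $m\ge1$, that $(1+1/\delta_R)\,\theta\le\delta<e^{-1}$, and that $(1-p_0)^m>e^{-1}+\delta$. Then the sequential algorithm stops, and its output satisfies*

$$
S^*-S\le K+N\log\frac{KM}{N(1-e\delta)}. \tag{4}
$$

*Proof.* Suppose a round begins at the greedy assignment, with a common probability $p$ such that $(1-p)^m>e^{-1}+\delta$. The first round does. Note that $\epsilon<\delta<1-p$.

As long as users only raise their probabilities to $p+\epsilon$, every $v_n(k)$ and every $b(k)$ lies in the interval

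$$
J=\big[(1-p-\epsilon)^M,\ (1-p)^{m-1}\big].
$$

This interval has length at most $\theta$. Indeed, with $t=1-p$ we have $t^M-(t-\epsilon)^M\le M\epsilon$, and the weighted AM–GM inequality gives $t^{m-1}\le t^M+(M-m+1)/M$.

Since $J$ contains $(1-p)^m$, all its points exceed $e^{-1}$ by more than $\delta-\theta\ge\theta/\delta_R$. Hence

$$
v'-e^{-1}\le v-e^{-1}+\theta\le(1+\delta_R)(v-e^{-1})\qquad\text{for all } v,v'\in J.
$$

So each user in turn stays on its best channel and raises its probability.

The round ends with common probability $p+\epsilon$ and with every $b(k)>e^{-1}$. If the stopping test fails, then $(1-p-\epsilon)^m=\max_kb(k)>e^{-1}+\delta$, and the same argument applies to the next round. This can happen only finitely often, since $p$ grows by $\epsilon$ each time.

Let $p$ now be the final probability. The stopping test gives $(1-p)^M\le e^{-1}+\delta\le e^{e\delta-1}$, so

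$$
\frac{p}{1-p}\ge-\log(1-p)\ge\frac{1-e\delta}{M}.
$$

Therefore

$$
R_n=u_n^*\,\frac{p}{1-p}\,b(k_n^*)\ge\frac{(1-e\delta)\,u_n^*}{eM}.
$$

Take logarithms, sum over $n$, and apply Lemma 2. ∎

### C. Achieving the Global NBS

**Theorem 2.** *Assume A(1) and A(2′), fix $K$, and let $N\to\infty$.*

*(a) The parallel algorithm satisfies $S^*-S=O(\log N)$ with probability one. Moreover, $\mathbf E(S^*-S)<3K$ whenever $N\ge2K$.*

*(b) Fix $\delta_R>0$ and $0<\alpha<K$. Run the sequential algorithm with $p_0\le\alpha/N$, with $\delta\to0$, and with $N\epsilon+\sqrt{(\log N)/N}=o(\delta)$. With probability one it stops for all large $N$, and $S^*-S=o(N)$.*

*In both cases $(S^*-S)/N\to0$ with probability one.*

For example, $\delta=N^{-1/3}$ and $\epsilon=N^{-3/2}$ satisfy the conditions of (b).

*Proof.* Each $N_k$ is binomial with parameters $N$ and $1/K$. Hoeffding's inequality [10] states that $\Pr(|N_k-N/K|>t)\le2e^{-2t^2/N}$. For $t=\sqrt{N\log N}$ this bound is $2/N^2$. By the Borel–Cantelli lemma, with probability one,

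$$
\max_k|N_k-N/K|\le\sqrt{N\log N}\qquad\text{for all large }N. \tag{5}
$$

(a) By (5), $D\le KN\log N$, so (3) gives the first claim. Also $\mathbf ED=N(K-1)/K$, so (3) gives $\mathbf E(S^*-S)\le K+N(K-1)/(N-K)$. This is less than $3K$ for $N\ge 2K$.

(b) By (5), $KM/N\to1$, $Km/N\to1$ and $\theta=o(\delta)$. Also

$$
(1-p_0)^m\ge(1-\alpha/N)^{N/K}\to e^{-\alpha/K}>e^{-1}.
$$

Thus Proposition 2 applies for all large $N$, and the right side of (4) is $o(N)$. ∎

**Corollary 1.** *Under the assumptions of Theorem 2 and the bargaining model of Section IV-B, both algorithms achieve the global NBS asymptotically. That is, if $R_n^{\mathrm{NBS}}$ are the NBS rates, then with probability one*

$$
\Bigg(\prod_{n=1}^N\frac{R_n}{R_n^{\mathrm{NBS}}}\Bigg)^{1/N}\longrightarrow1 .
$$

*Proof.* By Lemma 3, the left side equals $e^{-(S^*-S)/N}$ for large $N$. ∎

**Remark 1 (the two clarifications are needed).** Take $K=2$ and $N\ge5$, and suppose $|\log u_n(1)-\log u_n(2)|\ge3$ for all $n$. In the parallel algorithm $v_n(k)\ge(1-2/N)^{N-1}>e^{-3}$, so nobody switches.

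The common probability $x$ of the $M$ users on the more crowded channel contributes $M[\log x+(M-1)\log(1-x)]$ to $S$. This function is maximized at $x=1/M$. Its second derivative is at most $-MN^2/4$ on $[1/M,2/N]$. Replacing $2/N$ by $1/M$ therefore shows that

$$
S^*-S\ge\frac{MN^2}{8}\Big(\frac2N-\frac1M\Big)^2\ge\frac{(2M-N)^2}{8N}. \tag{6}
$$

First, let the $X_n$ be independent and uniform on $[0,1)$. Set $\log u_n(1)=12X_n$ and $\log u_n(2)=12\,\mathrm{frac}(X_n+1/4)$, where frac denotes the fractional part. The two channels are identically distributed, but $M/N\to3/4$ almost surely. By (6), $\liminf(S^*-S)/N\ge1/32$. So A(2′) cannot be replaced by equality of the marginal distributions.

Second, let $(\log u_n(1),\log u_n(2))$ be $(3,0)$ or $(0,3)$ according to independent fair coins. Now A(1) and A(2′) hold. By (6) and the central limit theorem, $S^*-S$ does not tend to zero in probability. So the conclusion cannot be strengthened to a vanishing total loss.

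**Remark 2 (other tolerances).** Keep the assumptions of Theorem 2(b) on the utilities, $\delta_R$ and $p_0$. Fix $0<\delta<\min\{e^{-1},\,e^{-\alpha/K}-e^{-1}\}$. Take $\epsilon=\epsilon'/N$ as in [1], with $0<\epsilon'<K\delta\,\delta_R/(1+\delta_R)$. Then $\theta\to\epsilon'/K$, and Proposition 2 gives, with probability one,

$$
\limsup_{N\to\infty}\frac{S^*-S}{N}\le-\log(1-e\delta).
$$

This bound tends to zero with $\delta$.

In the other direction, the tolerance affects only the stopping time. A run with a smaller tolerance than in Theorem 2(b), and the same step, passes through the same asymptotically optimal profile. The argument in [1] also ends once this operating point is reached, and we make no claim about later rounds.

## VI. Conclusion

We reproved the asymptotic optimality of the two algorithms of [1] for independent users with uniformly distributed best channels and exact monitoring. For the parallel algorithm, identity (2) reduces the analysis to a count of pairs in the greedy assignment. For the sequential algorithm, under the parameter conditions of Theorem 2(b), one interval estimate shows that this assignment is never left. Both arguments give explicit bounds for finite networks. A natural next question is how these bounds change when the loads are estimated from finitely many slots.

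## References

[1] K. Cohen and A. Leshem, "Distributed game theoretic optimization and management of multichannel ALOHA networks," arXiv:1312.7513, 2013; *IEEE/ACM Trans. Netw.*, 2016. Theorem numbers refer to the arXiv text.

[2] J. F. Nash, "The bargaining problem," *Econometrica*, vol. 18, pp. 155–162, 1950.

[3] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, pp. 124–143, 1996.

[4] M. Mavronicolas, I. Milchtaich, B. Monien, and K. Tiemann, "Congestion games with player-specific constants," in *Proc. MFCS*, LNCS 4708, pp. 633–644, 2007.

[5] X. Chen and J. Huang, "Distributed spectrum access with spatial reuse," arXiv:1209.5130, 2012.

[6] K. Cohen, A. Nedić, and R. Srikant, "Distributed learning algorithms for spectrum sharing in spatial random access wireless networks," arXiv:1507.05664, 2015.

[7] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden, "The price of stability for network design with fair cost allocation," *SIAM J. Comput.*, vol. 38, pp. 1602–1623, 2008.

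[8] G. Christodoulou and E. Koutsoupias, "On the price of anarchy and stability of correlated equilibria of linear congestion games," in *Proc. ESA*, 2005.

[9] K. Kar, S. Sarkar, and L. Tassiulas, "Achieving proportional fairness using local information in Aloha networks," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
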